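# The critical follower weight for Stackelberg–Nash control of coupled stochastic parabolic systems in a disc

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Stackelberg–Nash null controllability for two coupled stochastic parabolic equations in the unit disc. The coupling is positive on a concentric disc of radius $\varepsilon$. The followers track only the first component, and their controls are penalized with the weight $e^{K/(T-t)}$. In the class of bounded adapted coupling matrices, the critical value of $K$ is $(1+o(1))\log^2(1/\varepsilon)$ as $\varepsilon\to0$. Above this range, null controllability holds for large penalization parameters and all square integrable targets. Below it, there are a random matrix and a smooth compactly supported target for which no initial state can be driven to zero, whatever the parameters. The case $K=0$ answers a question of Elgrou and Oukdach in the negative. For a particular choice of regions and $K\le(\frac18-o(1))\log^2(1/\varepsilon)$, we also give a counterexample with deterministic coefficients and zero targets, valid for all rational parameters.

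**Keywords:** Null controllability; Stackelberg–Nash strategies; Coupled stochastic parabolic systems; Carleman estimates; Counterexamples.

**AMS Mathematics Subject Classification:** 93B05, 93B07, 60H15, 91A65.

## 1 Introduction

In a hierarchical control problem a leader acts first, and several followers respond by minimizing their own costs. For parabolic equations this idea goes back to Lions [8]. Exact controllability with followers in Nash equilibrium was obtained in [1], and a stochastic version in [12]. For deterministic coupled systems we refer to [5] and [6]; the corrigendum to [6] had to modify the followers' costs.

Elgrou and Oukdach [2] studied two coupled stochastic equations. When the followers track only the second component, their result needs no weight in the costs. When the first component is also tracked, they penalize the followers with a singular Carleman weight. In their concluding section they note that this method covers followers who track only the first component, and they ask whether the weight can then be dropped. We show that it cannot, and we determine to first order how large it must be in a disc with a small coupling region.

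The closest quantitative work is that of Laurent and Léautaud [7] on the heat equation without potential. For observation from a small concentric disc, they place the constant in the exponential observability weight between $(\frac14-o(1))\log^2(1/\varepsilon)$ and $C\log^2(1/\varepsilon)$. We borrow their use of whispering gallery eigenfunctions. To reach the constant $1$ we pass from one eigenfunction to another by means of a small potential, an idea familiar from Meshkov's example [11]. Our positive result follows the Carleman method of [4] with an explicit logarithmic weight. We pass from deterministic to stochastic estimates in the spirit of [9, 10].

### 1.1 Statement of the problem

Let $G\subset\mathbb R^2$ be the unit disc, with polar coordinates $(r,\theta)$. Put $B_\varepsilon=\{r<\varepsilon\}$ and $Q=(0,T)\times G$. Let $G_0,G_1,\dots,G_m,\mathcal O_d$ be nonempty open subsets of $G$, with $G_0\cap G_i=\emptyset$ for $i\ge1$. Let $W$ be a real Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. A subscript $\mathcal F$ denotes a space of adapted processes. We write
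$$\mathbf e=(1,0)^T,\qquad P_\pm=\partial_t\pm\Delta,\qquad L=\log(1/\varepsilon).$$
All parabolic equations in $G$ carry homogeneous Dirichlet conditions.

The system of [2] is
$$dy-\Delta y\,dt=\Big[Ay+\Big(u_1\chi_{G_0}+\sum_{i=1}^m v_i\chi_{G_i}\Big)\mathbf e\Big]dt+(u_2,u_3)^T\,dW,\qquad y(0)=y^0. \tag{1.1}$$
Here $A=(a_{ij})\in L^\infty_{\mathcal F}(0,T;L^\infty(G;\mathbb R^{2\times2}))$ and $y^0\in L^2(G;\mathbb R^2)$. The leader $u=(u_1,u_2,u_3)$ is adapted and square integrable, and $u_2,u_3$ act on all of $G$. Follower $i$ minimizes
$$J_i=\frac{\alpha_i}2\,\mathbb E\iint_{(0,T)\times\mathcal O_d}|y_1-y_d^i|^2+\frac{\beta_i}2\,\mathbb E\iint_{(0,T)\times G_i}\rho^2|v_i|^2, \tag{1.2}$$
where $\alpha_i,\beta_i>0$, $y_d^i\in L^2_{\mathcal F}(0,T;L^2(\mathcal O_d))$, and
$$\rho^2(t)=\exp\Big(\frac{K_0}t+\frac K{T-t}\Big),\qquad 0\le K_0\le K.$$
The functionals $J_i^1$ of [2, Section 5] correspond to a large $K_0=K$. The open problem for the functionals $J_i^3$ stated there is the case $K=0$.

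Each leader determines a unique Nash equilibrium (Section 2). We call $y^0$ *null controllable* if, for some leader and its equilibrium, $y(T)=0$ almost surely.

### 1.2 The main results

We impose the hypotheses of [2], with coupling region $B_\varepsilon$:
$$B_\varepsilon\subset G_0\cap\mathcal O_d,\qquad a_{21}\ge a_0>0\quad\text{in }(0,T)\times B_\varepsilon. \tag{1.3}$$

**Theorem 1.1.** *Assume (1.3), $\varepsilon\le1/20$, and*
$$K\ge K_\varepsilon:=\Big(\log(4/\varepsilon)+2\sqrt{\log(4/\varepsilon)}\Big)^2.$$
*If the $\beta_i$ are large enough, then every initial state is null controllable, for all targets.*

The next theorem shows that $K_\varepsilon$ is asymptotically optimal.

**Theorem 1.2.** *Assume $0\in G_0\cap\mathcal O_d$ and let $0<\kappa<1$. There is $\varepsilon_0>0$, depending only on $\kappa$ and the sets, with the following property. If $\varepsilon<\varepsilon_0$ and $K\le\kappa L^2$, there exist a bounded adapted matrix $A$ satisfying (1.3) and a deterministic common target $y_d^i=y_d\in C_c^\infty((0,T)\times\mathcal O_d)$ such that, for all $\alpha_i,\beta_i>0$, no initial state is null controllable.*

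In a smaller range of $K$, neither randomness nor a nonzero target is needed.

**Theorem 1.3.** *There is an absolute constant $C_0$ with the following property. Let $L\ge\sqrt{8K}+C_0$ and*
$$G_0=B_\varepsilon,\qquad G_1=\dots=G_m=\{2\varepsilon<r<1\},\qquad\mathcal O_d=G_0\cup G_1,\qquad y_d^i=0.$$
*There is a deterministic $A\in L^\infty(Q;\mathbb R^{2\times2})$ satisfying (1.3) such that, whenever $\sum_i\alpha_i/\beta_i$ is rational, the null controllable initial states form a meagre subset of $L^2(G;\mathbb R^2)$.*

**Remark 1.1.** Fix sets with $0\in G_0\cap\mathcal O_d$, and take $K_0=0$ or $K_0=K$. Let $K_*(\varepsilon)$ be the infimum of the $K$ for which the conclusion of Theorem 1.1 holds for every $A$ satisfying (1.3). Theorems 1.1 and 1.2 give
$$\lim_{\varepsilon\to0}\frac{K_*(\varepsilon)}{\log^2(1/\varepsilon)}=1.$$
No decay condition on the targets can lower this limit, since the target in Theorem 1.2 vanishes near $T$.

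**Remark 1.2.** Both counterexamples keep the two global diffusion controls and satisfy the geometric and coupling hypotheses of [2]. The obstruction is the followers' reaction.

Section 2 describes the Nash equilibrium. Section 3 contains the Carleman estimates. In Section 4 we construct adjoint solutions that the leader cannot observe. The theorems are proved in Section 5, and Section 6 lists what remains open.

## 2 Nash equilibrium

Fix $y^0$ and $u$. Up to a term independent of $v_i$, the functional $J_i/\alpha_i$ equals
$$\frac12\,\mathbb E\iint\chi_{\mathcal O_d}y_1^2+\sum_{j=1}^m\mathbb E\iint\Big(\frac{\beta_j}{2\alpha_j}\chi_{G_j}\rho^2v_j^2-\chi_{\mathcal O_d}\,y_d^j\,y_1^{(j)}\Big),$$
where $y^{(j)}$ is the part of the state produced by $v_j$ alone. This quadratic functional is strictly convex and coercive in $(\rho v_j)_j$. Its minimizer is therefore the unique Nash equilibrium, for all $\alpha_i,\beta_i>0$.

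As in [2, Section 2], Itô's formula characterizes the equilibrium by
$$v_i=-\beta_i^{-1}\rho^{-2}z_1^i|_{G_i},\qquad dz^i+\Delta z^i\,dt=-\big[A^Tz^i+\alpha_i\chi_{\mathcal O_d}(y_1-y_d^i)\mathbf e\big]dt+Z^idW,\quad z^i(T)=0. \tag{2.1}$$
For a common target $y_d$ we have $z^i=\alpha_iz$. The followers then exert the force $-bz_1\mathbf e$, where
$$b=\rho^{-2}\sum_{i=1}^m\frac{\alpha_i}{\beta_i}\chi_{G_i}.$$

A *test pair* on $(t_0,T)$ is a pair $(\phi,h)$ of deterministic $\mathbb R^2$-valued functions in $H^1(t_0,T;L^2)\cap L^2(t_0,T;H^2\cap H_0^1)$ such that $\phi_1=0$ in $G_0$. Its residuals are
$$R_1=P_+\phi+A^T\phi-\chi_{\mathcal O_d}h_1\mathbf e,\qquad R_2=P_-h-Ah-b\phi_1\mathbf e. \tag{2.2}$$

**Lemma 2.1.** *Suppose that the target is common and that $y(T)=0$. For every test pair and every $\Omega'\in\mathcal F_{t_0}$,*
$$\mathbb E\,\mathbf 1_{\Omega'}\Big[\langle y(t_0),\phi(t_0)\rangle+\langle z(t_0),h(t_0)\rangle+\int_{t_0}^T\!\!\int_G\big(y\cdot R_1+z\cdot R_2+\chi_{\mathcal O_d}y_dh_1\big)\Big]=0.$$

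*Proof.* Apply Itô's formula to $\langle y,\phi\rangle+\langle z,h\rangle$. The terms $bz_1\phi_1$ and $\chi_{\mathcal O_d}y_1h_1$ cancel, and $\chi_{G_0}u_1\phi_1=0$. The stochastic integrals have conditional mean zero given $\mathcal F_{t_0}$. ∎

## 3 Carleman estimates

Let $\varepsilon\le1/20$. Put $L_1=\log(4/\varepsilon)\ge4$ and $\Lambda=L_1+2\sqrt{L_1}$, so that $K_\varepsilon=\Lambda^2$. For $r\ge\varepsilon/3$ define
$$g(r)=\Lambda\sqrt{1+L_1^{-1}-r^2},\qquad\psi(r)=1+\int_{\varepsilon/4}^r g(s)\,\frac{ds}s.$$
Then $\psi\le1+\Lambda(L_1+\frac12)$ and $g\le\frac98\Lambda$. Hence
$$g\ge\Lambda/\sqrt{L_1},\qquad\Lambda^2-\psi-g\ge\Lambda\sqrt{L_1}. \tag{3.1}$$
Extend $\psi$ smoothly to $\overline G$ with $1\le\psi\le\Lambda^2$. On $(t_0,T)\times G$ set
$$\gamma=\frac1{t-t_0}+\frac1{T-t},\qquad f=\gamma\psi,$$
$$I(\varphi)=\iint e^{-2f}\big(\gamma^3\varphi^2+\gamma|\nabla\varphi|^2+\gamma^{-1}(|\Delta\varphi|^2+\varphi_t^2)\big).$$
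In this section $C$ may depend on $\varepsilon$.

**Lemma 3.1.** *There is $C$ such that, for $T-t_0$ small enough and all $\varphi\in H^1(t_0,T;L^2)\cap L^2(t_0,T;H^2\cap H^1_0)$,*
$$I(\varphi)\le C\iint e^{-2f}\big(|P_+\varphi|^2+\chi_{B_{\varepsilon/2}}\gamma^3\varphi^2\big).$$

*Proof.* Put $v=e^{-f}\varphi$ and $w=|\nabla f|^2+f_t$. Then $e^{-f}P_+\varphi=Sv+\mathcal Av$, where
$$S=\Delta+w,\qquad\mathcal A=\partial_t+2\nabla f\cdot\nabla+\Delta f.$$
Integration by parts gives
$$\begin{aligned}2\langle Sv,\mathcal Av\rangle={}&-4\iint\nabla^2f(\nabla v,\nabla v)+2\int_{t_0}^T\!\!\int_{\partial G}f_r\,v_r^2\\&-\iint\big(4\nabla^2f(\nabla f,\nabla f)+4\nabla f\cdot\nabla f_t+f_{tt}-\Delta^2f\big)v^2.\end{aligned}$$
The boundary term is nonnegative.

Since $\psi''\le\psi'/r$ for $r\ge\varepsilon/3$, there is a smooth $\vartheta$ with $\nabla^2\psi\le\vartheta\,\mathrm{Id}$ in $G$ and $\vartheta=\psi'/r$ for $r\ge\varepsilon/2$. We have
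$$\iint\gamma\vartheta|\nabla v|^2=\iint\gamma\big[(\vartheta w+\tfrac12\Delta\vartheta)v^2-\vartheta\,vSv\big].$$
Using $|\gamma'|\le\gamma^2$ and $|\gamma''|\le2\gamma^3$, we obtain
$$2\langle Sv,\mathcal Av\rangle\ge\iint\gamma^3\mathcal Bv^2-\tfrac12\|Sv\|^2-C\iint\gamma^2v^2.$$
Here $\mathcal B$ is bounded, and for $r\ge\varepsilon/2$ it equals
$$-4\psi''\psi'^2-4\frac{\psi'}r(\psi'^2+\psi)-4\psi'^2-2\psi.$$
Since $r\psi'=g$ and $gg'=-\Lambda^2r$, the bounds (3.1) give, for $r\ge\varepsilon/2$,
$$r^2\mathcal B=4g(\Lambda^2-\psi-g)-2r^2\psi\ge2\Lambda^2.$$

As $\gamma\ge4/(T-t_0)$, the term in $\gamma^2v^2$ is absorbed when $T-t_0$ is small. This bounds $\|Sv\|^2+\iint\gamma^3v^2$ by the required right-hand side. The identity $\Delta v=Sv-wv$ and interpolation then bound $\iint(\gamma^{-1}|\Delta v|^2+\gamma|\nabla v|^2)$. Finally return to $\varphi$ and use $\varphi_t=P_+\varphi-\Delta\varphi$. ∎

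**Proposition 3.1.** *Let $A$ be deterministic and satisfy (1.3). Every solution of $P_+\phi+A^T\phi=F\in L^2(Q)$ with $\phi(T)\in L^2(G)$ satisfies*
$$\|\phi(0)\|^2+\iint_Qe^{-2K_\varepsilon/(T-t)}|\phi|^2\le C\iint_Q\big(\chi_{B_\varepsilon}\phi_1^2+|F|^2\big), \tag{3.2}$$
*where $C$ depends only on $\varepsilon,T,a_0$ and a bound for $|A|_\infty$.*

*Proof.* By density we may assume $\phi(T)\in H_0^1$. Denote the last integral by $\mathcal N^2$. Apply Lemma 3.1 to both components, and fix $T-t_0$ small enough to absorb $A^T\phi$.

Take $0\le\xi\in C_c^\infty(B_\varepsilon)$ with $\xi=1$ on $B_{\varepsilon/2}$. Multiply
$$a_{21}\phi_2=F_1-P_+\phi_1-a_{11}\phi_1$$
by $\xi e^{-2f}\gamma^3\phi_2$, and integrate by parts to remove all derivatives from $\phi_1$. Since $\gamma^6e^{-f}$ is bounded,
$$a_0\iint\chi_{B_{\varepsilon/2}}e^{-2f}\gamma^3\phi_2^2\le C\,\mathcal N\,I(\phi_2)^{1/2}.$$
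Hence $I(\phi_1)+I(\phi_2)\le C\mathcal N^2$. On the second half of $(t_0,T)$ we have $f\le K_\varepsilon/(T-t)+C$. The energy estimate controls $\phi$ at all earlier times. ∎

## 4 Unobserved solutions of the adjoint system

The component $h_2$ does not appear in $R_1$. We make it positive near the centre and much larger there than the other components. A small change of $a_{12}$ then produces the function $h_1$ needed to keep $\phi_1=0$ in $G_0$.

All estimates in this section hold for large frequencies $n$ or $k$. The threshold, and the symbols $O(\cdot)$ and $o(\cdot)$, may depend on all fixed data. **Constants $C,C_1,\dots$ in exponents never depend on $\varepsilon$, $K$, $K_0$ or $T$.**

### 4.1 A solution with increasing frequency

Let $j_{n,l}$ be the positive zeros of the Bessel function of order $n$, and put $\lambda(n)=j_{n,1}^2$. We use the following classical facts [13, Chapter XV]. The sequence $\lambda(n)$ is increasing, $\lambda(n)\sim n^2$, and $\sum_lj_{n,l}^{-2}=1/(4n+4)$. The function
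$$\Psi_n=f_n(r)\cos n\theta,\qquad f_n(r)=r^n\prod_{l\ge1}\big(1-r^2\lambda(n)/j_{n,l}^2\big),$$
is a Dirichlet eigenfunction of $-\Delta$ with eigenvalue $\lambda(n)$. For large $n$, these facts and Bernoulli's inequality give
$$r^n(1-r^2)^n\le f_n\le r^n,\qquad|f_n'/f_n|\le\frac nr+\frac{2n}{1-r^2}. \tag{4.1}$$

**Lemma 4.1.** *Let $n$ be large and $n<n'\le2n$. There is a function $F$ with $|F|\le e^{Cn}$, supported in*
$$\{0\le s\le1/n,\ \ 1/2\le r\le3/4,\ \ |\cos n'\theta|\ge1/2\},$$
*such that the solution of $U_s-\Delta U=F$ vanishing for $s\le0$ satisfies, for $s\ge0$,*
$$|U-e^{-\lambda(n)s}\Psi_n|\le e^{Cn-\lambda(n')s}\ \text{ in }G,\qquad|U|\le e^{Cn-\lambda(n)s}r^n\ \text{ in }B_{1/8}. \tag{4.2}$$
*The constant $C$ is absolute.*

*Proof.* By [3, Theorem 3.1], the heat equation can be steered from $U^0$ to zero in time $\tau\le1$ by a control in $\{1/2<r<3/4\}$ bounded by $e^{C/\tau}\|U^0\|_{L^2}$. Take $U^0=\Psi_n$ and $\tau=1/n$. After projection onto the angular mode $\cos n\theta$, the control has the form $F_0(s,r)\cos n\theta$. Let $\widetilde U$ be the controlled trajectory, which vanishes for $s\ge1/n$.

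The function $\Pi=\frac32\mathbf 1_{\{|\cos|\ge1/2\}}$ is even and $\pi$-periodic, with mean one. Set $F=-F_0\cos(n\theta)\,\Pi(n'\theta)$. Then
$$U=e^{-\lambda(n)s}\Psi_n-\widetilde U+U',$$
where $U'$ contains only angular modes of order at least $2n'-n>n'$. The maximum principle gives $|\widetilde U|+|U'|\le e^{Cn}$. After time $1/n$, the $L^2$ norm of $U'$ decays at rate at least $\lambda(n')$. The $L^2$–$L^\infty$ smoothing estimate over a time $1/n$ gives the first bound in (4.2).

Write $U=\sum_{l\ge n}U_l(s,r)\cos l\theta$. The first bound gives $|U_l|\le e^{Cn-\lambda(n)s}$. In the sector $\{r<1/2,\ |l\theta|<\pi/2\}$, the function $e^{-\lambda(n)s}\Psi_l$ is a positive supersolution. Comparison and (4.1) yield
$$|U_l|\le e^{Cn-\lambda(n)s}\frac{f_l(r)}{f_l(1/2)}\le e^{Cn-\lambda(n)s}(4r)^l.$$
Summing over $l\ge n$ gives the second bound. ∎

**Lemma 4.2.** *Fix an integer $M\ge4$ and put $\sigma=1-3/M$. Let $\varepsilon$ be small in terms of $M$, let $n$ be a large multiple of $M$, and write $\lambda=\lambda(n)$. There exist:*

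- *a time $t_n$ with $\sigma L/n\le T-t_n\le L/n$;*
- *a potential $V$, vanishing for $t<t_n-1/n$, with $|V|_\infty=o(1)$;*
- *a solution $\varphi$ of $P_+\varphi+V\varphi=0$ in $Q$,*

*such that, with $\mathcal E(t)=\min(1,e^{\lambda(t-t_n)})$ and $C=C(M)$,*
$$|\varphi-\mathcal E\Psi_n|\le e^{Cn-n^2(t_n-t)/M}\,\mathcal E\qquad\text{for }t\le t_n, \tag{4.3}$$
$$|\varphi|+|\nabla\varphi|+|\Delta\varphi|+|\varphi_t|\le e^{Cn}\varepsilon^n\mathcal E\qquad\text{in }(0,T)\times B_{2\varepsilon}. \tag{4.4}$$

*Proof.* **Step 1. Definition of $\varphi$.** Write $n=Mk$ and $s=T-t$. Put $\lambda_j=\lambda(jk)$ and, for $M\le j\le M^2$,
$$s_j=\Big(1-\frac2M\Big)\frac Lk\Big(\frac1j-\frac1{M^2}\Big),\qquad t_n=T-s_M.$$
For $j>M$ let $d_j=s_{j-1}-s_j$. Since $\lambda_j\sim j^2k^2$, we have, for $L$ large,
$$d_j\ge\frac1k,\qquad\lambda_jd_j\le\Big(1-\frac1M\Big)Lk,\qquad(\lambda_{j+1}-\lambda_j)d_j\ge\frac{Lk}{M^2}. \tag{4.5}$$

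For $j<M^2$, let $(U_j,F_j)$ be given by Lemma 4.1 for the frequencies $jk$ and $(j+1)k$. For $j=M^2$, let $U_j=e^{-\lambda_js}\Psi_{jk}$ and $F_j=0$. With a constant $C_1$ to be chosen, set
$$c_M=1,\qquad c_j=c_{j-1}e^{\lambda_jd_j+C_1k},\qquad\varphi=\sum_jc_jU_j(s-s_j).$$
For $i>j$ we have $c_ie^{-\lambda_i(s_j-s_i)}\le c_je^{(i-j)C_1k}$. Hence (4.2) gives, for $s\ge s_j$,
$$\Big|\sum_{i\ge j}c_iU_i(s-s_i)-c_je^{-\lambda_j(s-s_j)}\Psi_{jk}\Big|\le c_je^{C_2k-\lambda_{j+1}(s-s_j)}, \tag{4.6}$$
where $C_2$ depends only on $M$ and $C_1$. The case $j=M$ gives (4.3), because $\lambda_{M+1}-\lambda_M\ge n^2/M$.

**Step 2. The potential.** Consider the support of $F_{j-1}(s-s_{j-1})$. The terms of $\varphi$ with index below $j-1$ vanish there, and $|\cos jk\theta|\ge1/2$. Put $\pi_j=c_je^{-\lambda_jd_j}$. On this support, with $C=C(M)$:

- the main term in (4.6) has modulus at least $\pi_je^{-Ck}$, by (4.1);
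- the error in (4.6) is at most $\pi_je^{C_2k-Lk/M^2}$, by (4.5);
- both $c_{j-1}|U_{j-1}|$ and $c_{j-1}|F_{j-1}|$ are at most $\pi_je^{(C-C_1)k}$.

Choose $C_1=2C+1$, and then take $L$ large. It follows that $|\varphi|\ge\frac12\pi_je^{-Ck}$ on this support. Define
$$V=\varphi^{-1}\sum_jc_jF_j(s-s_j)$$
on the union of these disjoint supports, and $V=0$ elsewhere. Then $P_+\varphi+V\varphi=0$ and $|V|\le2e^{-k}$.

**Step 3. The estimate near the centre.** If $L\ge MC_1$, then (4.5) gives $c_j\varepsilon^{jk}\le\varepsilon^n$ for all $j$. By (4.2), $|\varphi|\le e^{Cn}\varepsilon^n\mathcal E$ in $B_{3\varepsilon}$. This remains true for $T\le t\le T+n^{-2}$, where only the last eigenfunction is present. Since $P_+\varphi=0$ in $B_{1/2}$, interior estimates at scale $1/n$ give (4.4). ∎

### 4.2 Cancellation of the coupling by the followers

We work under the assumptions of Theorem 1.2, and choose $M\ge4$ with $\sigma>\kappa$. Boundaries of open sets are nowhere dense, so there is a closed disc $\mathcal D\subset G_1$ on which every $\chi_{G_i}$ is constant.

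Take $\varepsilon$ so small that $B_{2\varepsilon}\subset G_0\cap\mathcal O_d$. Fix a radial $a\in C_c^\infty(B_{2\varepsilon})$ with $a=1$ on $B_\varepsilon$, and put
$$A_0=\begin{pmatrix}0&0\\a&0\end{pmatrix}.$$

**Proposition 4.1.** *Let $\varepsilon$ be small in terms of $\kappa$ and the sets, and let $K\le\kappa L^2$. For large $n\in M\mathbb N$ and $\eta\in[1/n,n]$, there are a deterministic matrix $A_{n,\eta}$ and a test pair on $(T/4,T)$ such that*
$$P_+\phi+A_{n,\eta}^T\phi=\chi_{\mathcal O_d}h_1\mathbf e,\qquad P_-h-A_{n,\eta}h=\eta\rho^{-2}\phi_1\mathbf e. \tag{4.7}$$
*Moreover, uniformly in $\eta$:*

1. *$|A_{n,\eta}-A_0|_\infty=o(1)$, and the $(2,1)$ entry equals $1$ in $B_\varepsilon$;*
2. *$\phi_1$ is supported in $\mathcal D$, $|\phi_1|\le1$, and $h_1=a\varphi$ in $B_{2\varepsilon}$;*
3. *$|\phi|+|h|\le e^{Cn}\mathcal E$ at $t=T/4$.*

*Proof.* We work on $(T/8,T)$, with $\varphi$ and $V$ from Lemma 4.2.

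**Step 1. A source in the followers' region.** Choose a disc $\mathcal D_n\subset\mathcal D$ of radius $n^{-3}$ whose centre $x_n$ satisfies $\cos n\theta=1$. By (4.1), $p_n:=\Psi_n(x_n)\in[e^{-Cn},1]$. Put $t_n'=t_n-C_3/n$, with $C_3\ge1$ large. By (4.1) and (4.3),
$$\varphi=p_n\mathcal E\,(1+o(1))\qquad\text{in }\mathcal D_n,\ \ t\le t_n'. \tag{4.8}$$

Fix a nonzero radial $w_0\in C_c^\infty(B_1)$ and let $w=w_0(n^3(x-x_n))$. Set
$$\zeta(t)=\exp\Big(-\frac1{n(t_n'-t)}\Big)\mathbf 1_{\{t<t_n'\}},\qquad g=e^{-n}p_n\zeta\mathcal E,\qquad g_1=\rho^2(\rho^{-2}g)'.$$
Define the following functions, all supported in $\mathcal D_n\cap\{t\le t_n'\}$:
$$\widetilde h=\rho^{-2}gw,\qquad\phi_1=\frac{g_1w-g\Delta w}\eta,\qquad\widetilde a=\frac{\chi_{\mathcal O_d}\widetilde h-P_+\phi_1}\varphi.$$
Then $P_-\widetilde h=\eta\rho^{-2}\phi_1$, and
$$-\eta P_+\phi_1=g\Delta^2w+(g'-g_1)\Delta w-g_1'w.$$

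For $t\le t_n'-n^{-3}$ we have $g'=O(n^5g)$, $g'-g_1=O(n^2g)$ and $g_1'=O(n^{10}g)$. At later times $\zeta,\zeta',\zeta''$ are $O(e^{-n^2/2})$. Thus $\phi_1$ and $\widetilde a$ tend to zero uniformly. For $t\le t_n'-n^{-3}$, (4.8) also gives
$$\widetilde a\,\widetilde h=\mu(t)\big[(w_0\Delta^2w_0)(n^3(x-x_n))+o(1)\big]\chi_{\mathcal D_n},\qquad\mu=\frac{n^{12}\rho^{-2}g^2}{\eta\,p_n\mathcal E}. \tag{4.9}$$

**Step 2. Positivity of $h_2$.** Let $c_0=\pi^{-1}\int|\Delta w_0|^2>0$. The radial function $w_0\Delta^2w_0-c_0\chi_{B_1}$ has integral zero. It therefore equals $-\Delta v_0$ for a radial $v_0\in W^{2,\infty}(\mathbb R^2)$ supported in $\overline{B_1}$. Put $v=n^{-6}\mu(t)v_0(n^3(x-x_n))$, and define $h_2$ by
$$(P_--V)h_2=a^2\varphi+\widetilde a\,\widetilde h,\qquad h_2(T/8)=v(T/8).$$
We have $Vv=0$, and $n^{-6}\mu'=o(\mu)$ for $t\le t_n'-n^{-3}$. By (4.4) and (4.9),
$$(P_--V)(h_2-v)\ge\frac{c_0}2\,\mu\,\chi_{\mathcal D_n}\mathbf 1_{\{t\le t_n'-n^{-3}\}}-e^{Cn}\varepsilon^n\mathcal E.$$

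Since $|V|\le1$, the kernel of $P_--V$ is within a factor $e^T$ of the Dirichlet heat kernel. On a fixed compact subset of $G$, the latter is at least $e^{-C/\tau}$ at times $\tau\le1$.

Fix $t\ge T/4$ and put $\bar t=\min(t,t_n')$. In Duhamel's formula, keep the positive source only at times $t'\in[\bar t-2/n,\bar t-1/n]$. At these times $1/n\le t-t'\le1$, and
$$\zeta(t')\ge e^{-1},\qquad\mathcal E(t')\ge e^{-Cn}\mathcal E(t),\qquad\rho^{-2}(t')\ge e^{-8K_0/T}e^{-Kn/(\sigma L)}.$$
The function $\mathcal E$ is nondecreasing, and $v=0$ in $B_{2\varepsilon}$. Hence
$$h_2\ge\big(e^{-Cn-\kappa Ln/\sigma}-e^{Cn-Ln}\big)\mathcal E\qquad\text{in }(T/4,T)\times B_{2\varepsilon}. \tag{4.10}$$

**Step 3. The matrix.** Because $\kappa<\sigma$, we may take $L$ so large that (4.4) and (4.10) give $h_2>0$ and $|P_-(a\varphi)|\le e^{-n}h_2$ in $(T/4,T)\times B_{2\varepsilon}$. Define $a_{12}=P_-(a\varphi)/h_2$ there, and $a_{12}=0$ elsewhere. Set
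$$A_{n,\eta}=\begin{pmatrix}0&a_{12}\\a+\widetilde a&V\end{pmatrix},\qquad\phi=(\phi_1,\varphi),\qquad h=(a\varphi+\widetilde h,\ h_2).$$
Since $\mathcal D$ and $B_{2\varepsilon}$ are disjoint, $a_{12}\phi_1=0$ and $(a+\widetilde a)h_1=a^2\varphi+\widetilde a\widetilde h$. The four equations in (4.7) now follow from the definitions, as do items 1 and 2. Item 3 follows from (4.3) and the maximum principle for $h_2$. ∎

### 4.3 A deterministic construction

We now take the sets of Theorem 1.3. Put $R=2\varepsilon$ and $\Delta_k=\partial_r^2+r^{-1}\partial_r-k^2r^{-2}$. In this subsection the constants in exponents are absolute.

**Lemma 4.3.** *For large $k$ there are $\nu=k^2(1+o(1))$ and functions $p,q$ on $[R,1]$ such that*
$$\Delta_kq=\nu q,\qquad\Delta_kp+\nu p=q,\qquad p(R)=p'(R)=p(1)=q(1)=0.$$
*They satisfy $0\le q\le R^k$, $q'(R)=O(kR^k)$, $|p|\le1$, and $p\ge e^{-k}$ on $[1/2,3/4]$.*

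*Proof.* For $\nu>0$, determine $q$ by $q(R)=R^k$ and $q(1)=0$, and determine $p$ by its Cauchy data at $R$. Let $\Delta_k\zeta=-\nu\zeta$, with $\zeta(1)=0$ and $\zeta'(1)=-1$. Green's formula gives
$$2\nu p(1)=2\nu\int_R^1q\zeta\,r\,dr=R(q\zeta'-q'\zeta)(R).$$
At the first two Dirichlet eigenvalues of $-\Delta_k$ on $(R,1)$, we have $\zeta(R)=0$, and $\zeta'(R)$ takes opposite signs. So $p(1)=0$ for some $\nu$ between them. Both eigenvalues exceed $k^2$. They are $k^2(1+o(1))$ by the min–max principle, with test functions supported near $r=1$.

In the variable $\log r$ the equations read $\ddot q=(k^2+\nu r^2)q$ and $\ddot p=(k^2-\nu r^2)p+r^2q$. Comparison gives
$$R^k\frac{\sinh(2k\log r)}{\sinh(2k\log R)}\le q\le R^k,\qquad|p|\le R^k\cosh(k\log(r/R))\le1.$$
The first pair of inequalities also bounds $q'(R)$.

Let $\Theta=r^ke^{-kr^2}$. For $r\le3/4$,
$$(\Delta_k+\nu)\Theta=(4k^2r^2-4k^2-4k+\nu)\Theta\le0,$$
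$$\big(r\Theta^2(p/\Theta)'\big)'=r\Theta q-rp\,(\Delta_k+\nu)\Theta.$$
Thus $p/\Theta$ is nonnegative and nondecreasing on $[R,3/4]$. Integrating twice over $[R,R+1/k]$ gives $p/\Theta\ge c(\varepsilon)k^{-2}$ on $[R+1/k,3/4]$. Finally, $re^{-r^2}>e^{-1}$ on $[1/2,3/4]$. ∎

Set
$$D=\{\varepsilon<r<2\varepsilon\},\qquad\mathcal Z=\{\varepsilon/2<r<3\varepsilon\}\setminus\overline D,\qquad V_D=-\frac{\chi_D}{4r^2}.$$
Let $\mathscr X$ be the set of quadruples $(\mu,a,b_1,b_2)$ such that

- $\mu\in C^1([0,T])$ is positive;
- $a\in C_0((\varepsilon,2\varepsilon))$ has integral zero;
- $b_1\in C([0,T]\times\{1/2\le r\le1\})$ and $b_2\in C([0,T];C_0(\mathcal Z))$.

This is an open subset of a Banach space. Extending the functions by zero, we identify a quadruple with the matrix
$$A=\begin{pmatrix}V_D+(\mu'/\mu)\chi_D&\mu(t)a(r)\\ \chi_{B_\varepsilon}+b_1&V_D+b_2\end{pmatrix},$$
which satisfies (1.3).

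**Proposition 4.2.** *Let $L\ge\sqrt{8K}+C_0$, with $C_0$ a large absolute constant. Fix $\eta=\sum_i\alpha_i/\beta_i$ and $\epsilon'>0$. For a dense set of $A\in\mathscr X$, there is a test pair on $(0,T)$ with $R_1=R_2=0$ and $\|h(0)\|<\epsilon'\|\phi(0)\|$.*

*Proof.* By density it suffices to approximate quadruples of the following form, for some integer $N$:
$$\frac1\mu=\sum_{j=0}^Nc_je^{jt},\qquad a=g',\qquad b_2=\sum_{j=0}^N\sum_{|l|\le N}b_{jl}(r)e^{jt+il\theta}.$$
Here $g$ and $b_{jl}$ are smooth, with compact support in $D$ and $\mathcal Z$ respectively, and $b_1$ is a trigonometric polynomial in $\theta$ of degree at most $N$. We construct quadruples $(\hat\mu,\hat a,\hat b_1,\hat b_2)$ that converge to this one as $k\to\infty$.

**Step 1. The region $r>R$.** Let $s'=\eta\rho^{-2}-2\nu s-s^2$, with $s(0)=1/\nu$. Then $0<s\le(1+\eta)/\nu$. Put $f=\exp(\nu t+\int_0^ts)$ and
$$\phi_1=fp\cos k\theta,\qquad h_1=f(sp+q)\cos k\theta\qquad(r>R).$$
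Direct computation gives $P_+\phi_1=h_1$ and $P_-h_1=\eta\rho^{-2}\phi_1$. Set $\phi_1=0$ for $r\le R$, and $\phi_2\equiv0$.

Let $\Gamma=\sqrt{8(K+1)}$ and $\tau=\sqrt{(K+1)/(2\nu)}$. We have
$$s(t)\ge\nu^{-1}e^{-(2\nu+1)t}+\eta\int_0^te^{-(2\nu+1)(t-t')}\rho^{-2}(t')\,dt'.$$
For $t\le2\tau$ use the first term. For $t>2\tau$ integrate over $[t-\tau,t-\tau+1/\nu]$. Since $4\nu\tau=2\nu\tau+(K+1)/\tau=\Gamma\sqrt\nu$, both cases give
$$s\ge e^{-(\Gamma+o(1))k}. \tag{4.11}$$
Put $\delta=e^{-(\Gamma+3)k}$ and $\hat\mu=\mu\exp(\int_0^ts)$. Then $\hat\mu\to\mu$ in $C^1$.

**Step 2. The dominant part of $h_2$.** Let $H$ be the regular radial solution of $(\nu-\Delta-V_D)H=0$ with $H(0)=1$. Denote the modified Bessel functions by $I_l$. By comparison,
$$I_0\big(\sqrt{\nu-|V_D|_\infty}\,r\big)\le H\le I_0(\sqrt\nu\,r).$$
With $B_{jl}(r)=-\frac12\int_\varepsilon^rb_{jl}$, define the real function
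$$U=e^{\nu t}H+\nu^{-1/2}\sum_{j,l}B_{jl}(r)\,I_l(\sqrt{\nu+j}\,r)\,e^{(\nu+j)t+il\theta}.$$
Then $U=e^{\nu t}H$ in $D$, and $(P_--V_D)U$ has compact spatial support in $\mathcal Z$. For fixed $l$, both $I_l(x)$ and $I_l'(x)$ are asymptotic to $e^x/\sqrt{2\pi x}$ as $x\to\infty$. Therefore
$$U\ge e^{\nu t}\ \text{ and }\ \frac{P_-U}U\to b_2\ \text{ uniformly in }\mathcal Z,\qquad|U|+|\nabla U|\le e^{\nu t+k}\ \text{ in }B_{3/4}. \tag{4.12}$$

**Step 3. Continuation of $h_1$ through $D$.** We seek $\hat a=\hat g'-\hat g'''/(4\nu)$, with $\hat g\in C_c^\infty((\varepsilon,2\varepsilon))$. In $D$, the function $Y_*=r^{1/2}H$ solves $Y_*''=\nu Y_*$. Hence the compactly supported function
$$X_*=\frac{\hat g'Y_*-2\hat gY_*'}{4\nu}\qquad\text{solves}\qquad-X_*''+\nu X_*=\hat aY_*.$$

For $0\le j\le N$, put $Q_j=\nu+j+(k^2-\frac14)r^{-2}-V_D$. We want functions satisfying
$$Y_j''=Q_jY_j\ \text{ on }[\varepsilon/2,3\varepsilon],\qquad-X_j''+Q_jX_j=\hat aY_j\ \text{ on }[\varepsilon,R],$$
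where $X_j$ has zero Cauchy data at $\varepsilon$ and the Cauchy data of $r^{1/2}q$ at $R$.

Let $\upsilon_1,\upsilon_2$ solve $\upsilon''=Q_j\upsilon$, with Cauchy data $(1,0)$ and $(0,1)$ at $r_0=3\varepsilon/2$. By Green's formula, the conditions at $R$ amount to
$$\int\hat aY_j\upsilon_i\,dr=\big(r^{1/2}q\,\upsilon_i'-(r^{1/2}q)'\upsilon_i\big)(R),\qquad i=1,2.$$
This is a linear system for the coordinates of $Y_j$ in the basis $\upsilon_1,\upsilon_2$. A product $\Upsilon=\upsilon_i\upsilon_l$ satisfies $\Upsilon'''=4Q_j\Upsilon'+2Q_j'\Upsilon$. So the matrix $\mathcal M_j(\hat g)$ of the system has entries
$$\int\hat a\,\Upsilon\,dr=\frac1\nu\int\hat g\,\big((Q_j-\nu)\Upsilon'+\tfrac12Q_j'\Upsilon\big)\,dr.$$

Let $g_k=k^{-9}g_*(k^3(r-r_0))$, where $g_*$ is a smooth bump of integral one. The last formula gives
$$k^{12}\mathcal M_j(g_k)\longrightarrow\begin{pmatrix}-r_0^{-3}&r_0^{-2}\\r_0^{-2}&0\end{pmatrix}.$$
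Thus $\det\mathcal M_j(g+\varsigma g_k)$ is a quadratic polynomial in $\varsigma$ whose leading coefficient has modulus at least $k^{-24}$. Choose $\varsigma\in[0,1]$ at distance at least $1/(8N+8)$ from the roots of all these polynomials, and put $\hat g=g+\varsigma g_k$. Then $\hat a\to a$ uniformly, and $|\det\mathcal M_j(\hat g)|\ge k^{-25}$.

On $[\varepsilon/2,3\varepsilon]$ we have $|Q_j|\le(3k/\varepsilon)^2$, so $|\upsilon_i|+|\upsilon_i'|\le e^{Ck}$. Cramer's rule and variation of constants now give the required functions, with
$$|X_j|+|Y_j|+|Y_j'|\le e^{Ck}\varepsilon^k. \tag{4.13}$$

Set $h_1=0$ in $B_\varepsilon$, and define
$$h_1=\hat\mu\,r^{-1/2}e^{\nu t}\Big(\delta X_*+\sum_jc_je^{jt}X_j\cos k\theta\Big)\ \text{ in }D,\qquad w=r^{-1/2}e^{\nu t}\sum_jc_je^{jt}Y_j\cos k\theta.$$
Since $\hat\mu e^{\nu t}\sum_jc_je^{jt}=f$, the function $h_1$ and its gradient are continuous across both boundary circles of $D$. We have $(P_--V_D)w=0$ and
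$$\big(P_--V_D-\hat\mu'/\hat\mu\big)h_1=\hat\mu\hat a\,(\delta U+w)\qquad\text{in }D. \tag{4.14}$$

**Step 4. The equation for $h_2$.** Let $\xi$ be a smooth radial cutoff, equal to $1$ for $r\le1/2$ and to $0$ for $r\ge3/4$. Put
$$F=-\delta(2\nabla\xi\cdot\nabla U+U\Delta\xi),\qquad\hat b_1=b_1+\frac{2F\cos k\theta}{f(sp+q)},$$
where the fraction is taken to be zero for $r>3/4$. By Lemma 4.3, (4.11) and (4.12), $\hat b_1\to b_1$ uniformly.

Solve
$$P_-E=b_1h_1+F\cos2k\theta,\qquad E(0)=0,$$
so that $F+P_-E=\hat b_1h_1$. The source of $E$ is supported in $r\ge1/2$ and is $O(e^{\nu t})$. It has $O(1)$ angular modes, each of order $l\ge k-N$. Compare each mode in a sector, as in Lemma 4.1, with the supersolution of radial profile $e^{\nu t}(2r)^l$. Together with interior estimates, this gives
$$|E|+|\nabla E|\le e^{\nu t+Ck}\varepsilon^k\qquad\text{in }B_{3\varepsilon}. \tag{4.15}$$

Choose smooth radial cutoffs $\xi_0$ and $\xi_1$. The first has compact support in $\{\varepsilon/2<r<3\varepsilon\}$ and equals $1$ near $\overline D$. The second equals $0$ near $\{r\le2\varepsilon\}$ and $1$ near $\{r\ge3\varepsilon\}$. Define
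$$h_2=\delta\xi U+\xi_0w+\xi_1E,\qquad\hat b_2=\frac{P_-h_2}{h_2}\ \text{ in }\mathcal Z.$$
If $C_0$ is large, then $e^{Ck}\varepsilon^k\le e^{-k}\delta$. By (4.12), (4.13) and (4.15), $\hat b_2$ is well defined and converges uniformly to $b_2$. It is continuous and vanishes near $\partial\mathcal Z$.

**Step 5. Verification.** By construction,
$$P_-h_2=(V_D+\hat b_2)h_2+(\chi_{B_\varepsilon}+\hat b_1)h_1\qquad\text{in }Q.$$
With Step 1 and (4.14), this gives $R_2=0$. We also have $R_1=0$. Indeed, $\phi_2=0$, the first row of the matrix is supported where $\phi_1=0$, and $\chi_{\mathcal O_d}h_1=0$ for $r<R$. Finally,
$$\|h(0)\|\le\nu^{-1}\|\phi(0)\|+O(e^{-2k}),\qquad\|\phi(0)\|\ge\tfrac12e^{-k}.$$
Hence $\|h(0)\|/\|\phi(0)\|\to0$. ∎

## 5 Main controllability results

### 5.1 Observability inequality

**Proposition 5.1.** *Assume (1.3) and $\varepsilon\le1/20$. Every adapted solution of $d\phi+\Delta\phi\,dt=-A^T\phi\,dt+\Phi\,dW$ with square integrable terminal value satisfies*
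$$\|\phi(0)\|^2+\mathbb E\iint_Qe^{-2K_\varepsilon/(T-t)}|\phi|^2\le C\,\mathbb E\iint_Q\big(\chi_{G_0}\phi_1^2+|\Phi|^2\big).$$

*Proof.* Let
$$\widetilde\phi(t)=e^{(T-t)\Delta}\phi(T)+\int_t^Te^{(s-t)\Delta}A^T\phi(s)\,ds.$$
Then $\widetilde\phi(t)-\phi(t)=\int_t^Te^{(s-t)\Delta}\Phi(s)\,dW(s)$. Hence $\mathbb E\|\widetilde\phi(t)-\phi(t)\|^2\le\mathbb E\iint_Q|\Phi|^2$ for every $t$. Almost surely,
$$P_+\widetilde\phi+A^T\widetilde\phi=A^T(\widetilde\phi-\phi).$$
Apply (3.2) to each sample path and take expectations. ∎

### 5.2 Proof of Theorems 1.1, 1.2 and 1.3

*Proof of Theorem 1.1.* Given $F\in L^2_{\mathcal F}(0,T;L^2(G))$, replace the followers' force in (1.1) by $\rho^{-2}F\mathbf e$. For $(\phi,\Phi)$ as above,
$$\mathbb E\langle y(T),\phi(T)\rangle=\langle y^0,\phi(0)\rangle+\mathbb E\iint_Q\big(\rho^{-2}F\phi_1+\chi_{G_0}u_1\phi_1+u_2\Phi_1+u_3\Phi_2\big).$$
We have $\rho^{-2}\le e^{-K_\varepsilon/(T-t)}$. Proposition 5.1 and the Riesz theorem therefore give a leader $u$, linear in $(y^0,F)$, with
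$$y(T)=0,\qquad\|u\|\le C(\|y^0\|+\|F\|).$$
With this state, solve the backward equations in (2.1). By the energy estimates, the affine map
$$F\longmapsto-\sum_i\beta_i^{-1}\chi_{G_i}z_1^i$$
has Lipschitz constant at most $C\sum_i\alpha_i/\beta_i$. For large $\beta_i$ it has a fixed point. At that point (2.1) holds, so the followers are in Nash equilibrium and $y(T)=0$. ∎

*Proof of Theorem 1.2.* **Step 1. The matrix and the target.** We use the notation of Section 4.2. Let
$$\delta_n=\mathcal E(T/4)=e^{-3\lambda(n)T/4+O(n)}.$$
For each large $n\in M\mathbb N$, choose a $\delta_n$-net of $[1/n,n]$ with at most $2n/\delta_n$ points. Since $W(T/4)$ has no atoms, there are pairwise disjoint events $\Omega_{n,\eta}\in\mathcal F_{T/4}$, indexed by these $n$ and the points $\eta$ of their nets, with
$$\mathbb P(\Omega_{n,\eta})=e^{-n}\delta_n.$$
Set $A=A_{n,\eta}$ on $\Omega_{n,\eta}$ for $t>T/4$, and $A=A_0$ otherwise. This matrix is bounded and adapted, and it satisfies (1.3).

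Fix a nonzero, nonnegative $\vartheta\in C_c^\infty((3T/4,7T/8))$, and put
$$y_d=\vartheta(t)\,a(x)\,\mathrm{Re}\frac1{1-x_1-ix_2}=\vartheta a\sum_{l\ge0}r^l\cos l\theta.$$
For each test pair of Proposition 4.1, $h_1=a\varphi$ on the support of $y_d$. There the error in (4.3) is at most $e^{-cn^2}\mathcal E$, for some $c>0$. By (4.1), $\int_0^1a^2f_nr^{n+1}dr\ge e^{-O(n)}$. Hence
$$\iint y_dh_1\ge e^{-\lambda(n)T/4-O(n)}. \tag{5.1}$$

**Step 2. The contradiction.** Suppose that $y(T)=0$ for some $\alpha_i,\beta_i,y^0$ and $u$. On $\mathcal D$ we have $b=\eta_*\rho^{-2}$ with a constant $\eta_*>0$. For large $n$, choose a net point $\eta$ with $|\eta-\eta_*|\le\delta_n$. On $\Omega'=\Omega_{n,\eta}$, the corresponding test pair has $R_1=0$ and $|R_2|\le\delta_n$.

The processes $y$ and $z$ do not depend on $n$. Lemma 2.1 with $t_0=T/4$ and the Cauchy–Schwarz inequality therefore give
$$\mathbb P(\Omega')\iint y_dh_1\le\mathbb P(\Omega')^{1/2}e^{O(n)}\delta_n.$$
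Consequently
$$\iint y_dh_1\le e^{O(n)}\delta_n^{1/2}=e^{-3\lambda(n)T/8+O(n)}.$$
Since $\lambda(n)\sim n^2$, this contradicts (5.1). ∎

*Proof of Theorem 1.3.* Let $\eta>0$ be rational, and take $b=\eta\rho^{-2}\chi_{G_1}$ in (2.2). For $n\ge1$, let $\mathscr V_{n,\eta}$ be the set of $A\in\mathscr X$ that admit a test pair on $(0,T)$ with
$$\|\phi(0)\|=1,\qquad\|h(0)\|+\|R_1\|_{L^2(Q)}+\|R_2\|_{L^2(Q)}<1/n.$$
This set is open, and it is dense by Proposition 4.2. By Baire's theorem, some $A$ belongs to all the sets $\mathscr V_{n,\eta}$.

Fix this $A$ and parameters with $\sum_i\alpha_i/\beta_i=\eta$ rational. Let $(\phi^n,h^n)$ be the corresponding test pairs. If $y^0$ is null controllable, Lemma 2.1 with $t_0=0$ and $\Omega'=\Omega$ gives
$$\sup_n|\langle y^0,n\phi^n(0)\rangle|<\infty.$$
Since $\|n\phi^n(0)\|=n$, the Banach–Steinhaus theorem shows that such $y^0$ form a meagre set. ∎

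## 6 Concluding remarks

For followers who track only the first component, the singular weight of [2] cannot be removed. In the disc, with coupling region $B_\varepsilon$, its critical constant is asymptotic to $\log^2(1/\varepsilon)$. Its singularity at $t=0$ is unnecessary, since Theorem 1.1 allows $K_0=0$.

Three questions are not settled here. First, for deterministic matrices and zero targets, in the geometry of Theorem 1.3, our bounds differ asymptotically by a factor $8$. Second, the counterexamples use time-dependent coefficients and the eigenfunctions of the disc, so they do not cover autonomous coefficients or one space dimension. Third, they rely on the absence of $h_2$ from $R_1$. They therefore do not apply to the functionals $J_i^2$ of [2], in which both components are tracked.
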